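# Depth limits for learning context trees by marginal likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Context trees are commonly learned by maximizing a Dirichlet marginal likelihood, such as the Krichevsky–Trofimov (KT) score, over trees of depth at most $D(n)$. Csiszár and Talata (2006) proved consistency for $D(n)=o(\log n)$, requiring in addition, for sources of infinite memory, that every leaf contain $n^{\theta}$ observations. They left open whether either restriction is needed. This paper answers both questions. Without a minimum leaf count, the estimator is consistent for all Markov chains if and only if $D(n)=o(\log n)$. It is consistent for all stationary ergodic sources on $m$ symbols if and only if $D(n)\le\log_m\log n+O(1)$. A minimum leaf count that is a sufficiently large power of the depth restores consistency, whereas a small power does not. We also find the exact critical depth for an open set of Markov chains.

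## 1 INTRODUCTION

A context tree specifies how much of the past is needed to predict the next symbol of a sequence (Rissanen, 1983; Bühlmann and Wyner, 1999). A standard way to learn one is to put independent Dirichlet priors on the leaves and maximize the marginal likelihood. With all hyperparameters equal to $1/2$, this is the minimum description length estimator based on the code of Krichevsky and Trofimov (1981). The Bayesian Information Criterion (BIC) is usually regarded as an approximation to it.

Csiszár and Shields (2000) showed that the two scores can disagree. BIC estimates the order of a Markov chain consistently with no bound on the order, whereas KT fails for the uniform i.i.d. source. Diaconis and Freedman (1993) had found a similar failure in binary regression, again when the truth equals the prior mean. Csiszár (2002) proved that the KT order estimator is consistent if the order is bounded by $o(\log n)$.

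Csiszár and Talata (2006) studied context trees of depth $o(\log n)$. They proved that the KT estimator is consistent when the true tree is finite. For general stationary ergodic sources, they proved consistency after restricting the search to trees whose leaves each occur at least $n^\theta$ times, where $0<\theta<1$. They left two questions about KT open.

1. Can the depth bound be increased?
2. Is the frequency restriction necessary when the true tree is infinite?

Garivier (2006) and Talata and Duncan (2011) removed the depth bound for BIC. However, BIC charges a multiple of $\log n$ for every leaf. The marginal likelihood charges each leaf according to the ratio of its own count to the prior's equivalent sample size (ESS), so a rare leaf is almost free. The results for BIC therefore do not transfer, and to our knowledge both questions have remained open.

This paper answers them for every symmetric Dirichlet prior. First, without a frequency restriction, consistency for all stationary ergodic sources holds exactly when $m^{D(n)}=O(\log n)$ (Theorem 1). This depth is exponentially smaller than the usual bound, so the restriction cannot be dropped.

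Second, the frequency that is needed is a power of the depth rather than of the sample size (Theorem 2). At logarithmic depth, $n^\theta$ can be replaced by a power of $\log n$, but not by $(\log n)^{o(1)}$. If $n^\theta$ is kept, the depth can be increased to a power of $n$.

Third, without a frequency restriction, the bound $o(\log n)$ for Markov chains cannot be increased at all. The failure is not confined to the uniform source. It occurs on an open set of chains, for which we determine the critical depth including its leading constant (Theorem 3).

## 2 LEARNING CONTEXT TREES

Let $(X_i)_{i\in\mathbb Z}$ be a stationary ergodic source on $\{0,\dots,m-1\}$, where $m\ge2$. Strings are written with the most recent symbol first, so the past at time $i$ is $W_i=X_{i-1}X_{i-2}\cdots$. Let $P(w)$ be the probability that $W_i$ begins with $w$. A string counts as an extension of itself.

A string $s$ with $P(s)>0$ is *sufficient* if the law of $X_i$ given $W_i$ equals one fixed distribution $p$ almost surely whenever $W_i$ begins with $s$. A *context* is a sufficient string with no sufficient proper prefix. The true tree $T_0$ consists of the contexts, together with the infinite strings whose prefixes all have positive probability and are not sufficient.

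We observe $X_1,\dots,X_n$. The depth bound $D=D(n)$ satisfies $D\to\infty$ and $D\le n/2$. For $|w|\le D$, put

$$I(w)=\{i: D<i\le n,\ W_i\text{ begins with }w\},\qquad N(w)=|I(w)|.$$

A *candidate tree* is a set $T$ of strings of length at most $D$, called leaves, whose sets $I(u)$ are nonempty and partition $(D,n]$. We require that no proper prefix of a leaf $u$ have the same set as $u$. Any such partition can be brought to this form by shortening its strings, and we do so without comment.

Fix a hyperparameter $\alpha>0$. For a set $E$ of $N$ times, of which $n_x$ have $X_i=x$, the marginal likelihood is

$$M(E)=\frac{\Gamma(m\alpha)}{\Gamma(m\alpha+N)}\prod_x\frac{\Gamma(\alpha+n_x)}{\Gamma(\alpha)}.\tag{1}$$

Let $r=r(n)=o(n)$ be a minimum leaf count. A candidate tree is *admissible* if $N(u)\ge r$ for all its leaves. The estimator $\hat T_n$ is any admissible tree maximizing $\prod_{u\in T}M(I(u))$. The two KT estimators of Csiszár and Talata (2006) have $\alpha=1/2$, with $r=1$ and $r=n^\theta$ respectively.

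The estimator is *consistent* if, for every fixed depth, the truncations of $\hat T_n$ and $T_0$ to that depth agree eventually almost surely. It *overfits along* a sequence $(n_k)$ if, for some context $s$, the probability that $s$ is a leaf of a maximizer tends to zero along that sequence. In that case it is almost surely wrong infinitely often, and it does not converge in probability either.

Logarithms are natural unless a base is shown. Constants $C$ may depend on $m$, $\alpha$ and the source, but not on $n$.

## 3 ASYMPTOTIC ANALYSES OF THE SCORE

Fix a context $s$ with distribution $p$. For $E\subseteq I(s)$, define

$$G(E)=\sum_x n_x\log\frac{n_x}{Np_x}\ge0,\qquad R(E)=\log M(E)-\sum_xn_x\log p_x .$$

Both vanish on the empty set. We write $R(u)=R(I(u))$ and $R(U)=\sum_{u\in U}R(u)$. Partitions of $I(s)$ are ranked in the same order by $R$ and by the marginal likelihood. Let $R_\beta$ be defined like $R$, but with hyperparameters $\beta p_x$ on the support of $p$. Put

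$$\kappa=(m-1)\min(\alpha,\tfrac12),\qquad \kappa'=(m-1)\max(\alpha,\tfrac12).$$

**Lemma 1** *(a) For every $E$,*

$$G(E)-\kappa'\log(1+N)-C\le R(E)\le G(E)-\kappa\log(1+N)+C.$$

*(b) For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for every $E$, some $\beta\in\{1,2,4,\dots\}$ with $\beta\le\max(1,N)$ satisfies $R_\beta(E)\ge(1-\delta)G(E)-C_\delta$.*

**Proof 1** Take hyperparameters $\alpha_x$ that are bounded away from zero and have sum $\bar\alpha$. By Stirling's formula, the log marginal likelihood equals

$$\sum_x(\alpha_x+n_x)\log\frac{\alpha_x+n_x}{\bar\alpha+N}-\sum_x\alpha_x\log\frac{\alpha_x}{\bar\alpha}-\frac12\sum_x\log\Big(1+\frac{n_x}{\alpha_x}\Big)+\frac12\log\Big(1+\frac N{\bar\alpha}\Big)+O(1),\tag{2}$$

uniformly in the counts and hyperparameters. For $\alpha_x=\alpha$, this gives

$$R(E)=G(E)+(\alpha-\tfrac12)\sum_x\log(1+n_x)-(m\alpha-\tfrac12)\log(1+N)+O(1).\tag{3}$$

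The largest count has $\log(1+n_x)=\log(1+N)+O(1)$. The other $m-1$ terms of the sum lie between $0$ and $\log(1+N)$. This proves (a).

For (b), put $\phi(y)=(1+y)\log(1+y)-y$, $y_x=n_x/(Np_x)-1$ and $\tau=N/(N+\beta)$. Then $G(E)=N\sum_xp_x\phi(y_x)$, and (2) gives

$$R_\beta(E)\ge(N+\beta)\sum_xp_x\phi(\tau y_x)-\frac12\sum_x\log\Big(1+\frac{n_x}{\beta p_x}\Big)-C.$$

The $y_x$ lie in a fixed compact interval, on which $\phi(y)/y^2$ extends to a continuous positive function. Hence there is $\epsilon\in(0,1)$ such that $\phi(\tau y_x)\ge(1-\delta)\phi(y_x)$ whenever $\beta\le\epsilon N$.

If $\epsilon N\ge1$, take the largest power of two $\beta\le\epsilon N$. The ratios $n_x/(\beta p_x)$ are then bounded. If $\epsilon N<1$, there are only finitely many count vectors, and $\beta=1$ suffices. □

Ueno (2010) derived the ratio form (2) for Bayesian networks and observed that hyperparameters proportional to the counts make the penalty constant. Part (b) applies this observation to an auxiliary prior. It lets us bound the fit $G$ without spending the penalty in part (a).

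Call a random set $E\subseteq I(s)$ a *selection* if each event $\{i\in E\}$ is determined by the symbols before time $i$.

**Lemma 2** *Let $\mathcal F$ be a nonrandom finite list of tuples $(E_1,\dots,E_\ell)$ of pairwise disjoint selections, and let $\delta\in(0,1)$. With probability at least $1-2n^{-3}$, every tuple satisfies*

$$\sum_jR(E_j)\le\log|\mathcal F|+3\log n,\tag{4}$$

$$(1-\delta)\sum_jG(E_j)\le\log|\mathcal F|+3\log n+\sum_j\big(2\log\log(|E_j|+3)+C'_\delta\big).\tag{5}$$

**Proof 2** The quantity $\exp\sum_jR(E_j)$ is a product over times. A time $i\in E_j$ contributes the Dirichlet predictive probability of $X_i$, given the earlier symbols in $E_j$, divided by $p_{X_i}$. Every other time contributes $1$. Each factor has conditional mean at most $1$, so the product has mean at most $1$.

The same holds for $\exp\sum_jR_{\beta_j}(E_j)$ with any fixed $\beta_j$. It therefore holds for the mixture

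$$\prod_j\sum_{k\ge0}\frac{\exp R_{2^k}(E_j)}{(k+1)(k+2)}.$$

Apply Markov's inequality and a union bound over $\mathcal F$ to the first product and to this mixture. The first gives (4). For (5), keep in each sum only the term supplied by Lemma 1(b). □

The argument for (4) is the usual coding inequality (Barron, 1985). Mixing over the scale of a prior goes back to Robbins (1970).

A *subtree at $s$* is the set of leaves extending $s$ in an admissible tree in which $s$ is a proper prefix of some leaf. It has at least two leaves. It is *$K$-wide* if it contains $K$ disjoint groups of leaves, each with total count at least $n^{2/3}$.

**Lemma 3** *(a) There is $\kappa_p\in[\kappa,\kappa']$ such that every fixed extension $v$ of $s$ with $P(v)>0$ satisfies $R(v)=-\kappa_p\log n+O(\log\log n)$ almost surely.*

*(b) Suppose that for each context $s$ there is $K$ such that, eventually almost surely, every $K$-wide subtree $T$ at $s$ has $R(T)<-(\kappa'+1)\log n$. Then the estimator is consistent.*

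**Proof 3** (a) By the ergodic theorem, $N(v)\sim(n-D)P(v)$. The symbols following successive occurrences of $v$ are i.i.d. with law $p$. The law of the iterated logarithm gives $n_x-N(v)p_x=O(\sqrt{n\log\log n})$. Since $G$ is at most the chi-square statistic, $G(I(v))=O(\log\log n)$. Now (3) gives the claim, with $\kappa_p=m\alpha-\frac12-(\alpha-\frac12)|\operatorname{supp}p|$.

(b) Let $w$ have positive probability and not be sufficient. By martingale convergence, there is $k$ such that the extensions of $w$ of length $k$ do not all have the same next-symbol distribution. Those of positive probability have counts of order $n$, which eventually exceed $r$. By strict concavity of entropy, the ergodic theorem and (2), replacing a leaf $w$ by them raises the log score by an amount of order $n$. Thus $w$ is eventually not a leaf.

It remains to show that a context $s$ is eventually not a proper prefix of a leaf. Suppose that it is, and let $T$ be the subtree of $\hat T_n$ at $s$. Merging $T$ into one leaf preserves admissibility, so $R(T)\ge R(s)$. By (a) and the hypothesis, $T$ is not $K$-wide for large $n$.

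Call an extension of $s$ *branching* if at least two of its children have positive probability. At most $m^j$ branching strings have exactly $j$ branching proper prefixes. Let $V$ be the set of children of positive probability of the branching strings with $j<K$. This set is finite, and eventually all its members have counts above $n^{2/3}$.

The parent of every leaf of $T$ is branching. If a leaf $u$ is outside $V$, then each of the first $K$ branching prefixes of $u$ has a child in $V$ off the path to $u$. The sets of these children are disjoint, and each is a union of leaf sets. This would make $T$ $K$-wide.

Hence $T\subseteq V$. But then (a) gives $R(T)=-|T|\kappa_p\log n+O(\log\log n)<R(s)$, a contradiction. □

The first step of (b) is the underestimation argument of Csiszár and Talata (2006).

The next lemma identifies the cause of overfitting. Relative to a uniform distribution, a leaf with one observation costs nothing, while a leaf with two equal observations gains a constant. A tree can keep the equal pairs and split everything else.

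**Lemma 4** *For every $\rho>0$ there is $c=c(m,\alpha,\rho)>0$ with the following property. Let the source be a first-order Markov chain, possibly i.i.d., with all transition probabilities at least $\rho$. Let $J$ be an interval of $t\to\infty$ times, and put $J(u)=\{i\in J: W_i\text{ begins with }u\}$. Let $w=w_t$ be a nonempty string such that*

- *$\mu=tP(w)\ge t^\epsilon$ for a fixed $\epsilon>0$, and*
- *the next-symbol distribution $p$ after $w$ satisfies $m\max_xp_x\le1+c$.*

*With probability tending to one, there is a finite set $U$ of extensions of $w$, containing exactly one prefix of every infinite extension of $w$, such that*

$$tP(u)\ge c\ \text{ for all }u\in U,\qquad\sum_{u\in U}R(J(u))\ge c\mu.$$

**Proof 4** The reversed chain has transition probabilities in $[\rho^2,1-\rho^2]$. Fix $\eta\in(0,1)$, to be chosen below. For $j=1,2$, let $Z_j$ consist of the minimal extensions $z$ of $w$ with $tP(z)\le\eta^j$. Then

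$$\rho^2\eta^j<tP(z)\le\eta^j\quad(z\in Z_j),\qquad\sum_{z\in Z_j}tP(z)=\mu.$$

These strings have length $O(\log t)$. They also have length at least $|w|+h$, where $h=\lfloor\log\mu/\log\rho^{-2}\rfloor$.

Put $g=\lceil\log^2t\rceil$. Two times are *far* if they differ by more than $g$, and *near* otherwise. The *window* at $i$ consists of $X_i$ and as many preceding symbols as the longest string in $Z_2$ has. The multi-step transition probabilities converge to the positive stationary distribution. Hence, by the Markov property, conditioning on windows at times far from $i$ changes the probability of any content of the window at $i$ by a factor $1+o(1)$, uniformly.

*Far tuples.* Define four counts:

- $Y_1=|J(w)|$;
- $Y_2$ counts far pairs in a common $J(z)$, $z\in Z_1$, whose two symbols are equal;
- $Y_3$ counts pairwise far triples in a common $J(z)$, $z\in Z_1$;
- $Y_4$ counts far pairs in a common $J(z)$, $z\in Z_2$.

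Using $\sum_xp_x^2\ge1/m$, we obtain, for large $t$,

$$\mathbb EY_1=\mu,\qquad\mathbb EY_2\ge(1-o(1))\frac{\rho^2\eta\mu}{2m},\qquad\mathbb EY_3\le\eta^2\mu,\qquad\mathbb EY_4\le\eta^2\mu.$$

Each count $Y$ is a sum over tuples and has mean $O(\mu)$. Pairs of mutually far tuples contribute at most $(1+o(1))(\mathbb EY)^2$ to $\mathbb EY^2$.

For the other pairs, fix the first tuple and choose a time of the second tuple near it, in $O(g)$ ways. Add the remaining times one by one. A new time may be near a time already chosen, in $O(g)$ ways. Otherwise it is far from all of them, in at most $t$ ways, and it must repeat an already specified string of $Z_1$. This has conditional probability at most $2/t$. These pairs of tuples therefore contribute $O(g^3\mu)=o(\mu^2)$. By Chebyshev's inequality, $Y=\mathbb EY+o(\mu)$ in probability.

*Near pairs.* Let $H$ count near pairs $i<j$ in a common $J(z)$, $z\in Z_1$. For such a pair, $W_i$ begins with $w$, and $X_{i-k}=X_{j-k}$ for $|w|<k\le|w|+h$. Reveal the chain backwards in time, so that $X_{j-k}$ is known before $X_{i-k}$. This shows that the pair has probability at most $P(w)(1-\rho^2)^h$. Thus $\mathbb EH\le g\mu(1-\rho^2)^h$. Since $\mu\ge t^\epsilon$, we have $g^2H=o(\mu)$ in probability.

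*The tree.* Call $z\in Z_1$ *good* if $J(z)$ consists of exactly two times, with equal symbols. Consider a pair counted by $Y_2$ whose string $z$ is not good. Either the pair belongs to a triple counted by $Y_3$, or $J(z)$ has at most $4g+2$ elements and contains a near pair. Hence at least $Y_2-3Y_3-O(g^2)H$ strings are good.

Let $U$ consist of the good strings and the extensions in $Z_2$ of all other strings of $Z_1$. Let $R^0$ denote $R$ computed with the uniform distribution in place of $p$. It vanishes on sets of size at most one. On a good set it equals

$$\lambda=\log\frac{m(1+\alpha)}{1+m\alpha}>0.$$

By Lemma 1(a), $R^0(E)\ge-C\binom{|E|}2$ for every $E$, where $C$ depends only on $m$ and $\alpha$. With probability tending to one, therefore,

$$\sum_{u\in U}R^0(J(u))\ge\lambda(Y_2-3Y_3)-CY_4-O(g^2)H\ge\Big(\frac{\lambda\rho^2\eta}{2m}-(3\lambda+C)\eta^2-o(1)\Big)\mu.$$

Choose $\eta$ so that the limiting coefficient is positive. Then choose $c\le\rho^2\eta^2$ so that this coefficient is at least $3c$. Finally, $R(E)\ge R^0(E)-c|E|$, so passing from $R^0$ to $R$ loses at most $cY_1=(c+o(1))\mu$. □

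We use this gain as follows. Let $r=1$, let $w$ extend a context $s$, and let $U$ be a set of extensions of $w$, of length at most $D$, whose sets partition $I(w)$. Add the strings that step off the path from $s$ to $w$, and discard empty sets. This gives a partition of $I(s)$. At most $m|w|$ strings were added, and each has $R\ge-(\kappa'+1)\log n$ for large $n$. By Lemma 3(a), $R(s)<0$ eventually. Hence, eventually almost surely,

$$R(U)\ge m(\kappa'+1)|w|\log n\quad\Longrightarrow\quad s\text{ is not a leaf of any maximizer}.\tag{6}$$

## 4 ASYMPTOTIC ANALYSES OF THE ESTIMATOR

Both of our counterexamples with infinite memory use rare intervals, called bursts, so we describe these first.

Sample sizes $n_k$, lengths $t_k$ and primes $q_k$ are chosen successively. Put $n_0=0$ and $Q_k=q_1\cdots q_{k-1}$. In each application, $t_k$ is a function of $n_k$ that tends to infinity and is $o(n_k)$ when the earlier choices are fixed. By taking $n_k$ large and using the prime number theorem, we can ensure

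$$\Big|\frac{q_k}{n_k-D(n_k)}-1\Big|\le\frac1k,\qquad t_k+n_{k-1}\le4^{-k}q_k,\qquad Q_k<t_k.\tag{7}$$

The *bursts of level $k$* are the intervals of $t_k$ times whose starting points are congruent to a phase $\varphi_k$ modulo $q_k$. The phases are independent and uniform. Let $(\xi_i)$ be i.i.d. uniform symbols, independent of the phases.

Because the primes are distinct, the shift acts ergodically on the phases. Its product with the i.i.d. shift is also ergodic. Thus any source obtained from $(\varphi,\xi)$ by a time-invariant rule is stationary and ergodic.

Let $\Omega_k$ be the event that exactly one burst of level at least $k$ meets $(D(n_k)-t_k,n_k]$, and that this burst has level $k$ and lies in $(D(n_k),n_k]$. A burst of level $l>k$ meets the first interval with probability at most $2\cdot4^{-l}$. Both intervals have length $(1+o(1))q_k$, and $t_k=o(q_k)$. Hence $\Pr(\Omega_k)\to1$.

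**Theorem 1** *Let $r=1$. If $m^{D(n)}=O(\log n)$, the estimator is consistent for every stationary ergodic source. Otherwise, there is a stationary ergodic source for which it overfits along a subsequence.*

**Proof 5** *Consistency.* Fix a context $s$. There are at most $2m^D$ strings of length at most $D$. Hence there are at most $2^{2m^D}=n^{O(1)}$ prefix-free sets $U$ of such strings extending $s$. By (4) and the Borel–Cantelli lemma, eventually all of them satisfy $R(U)\le C_1\log n$, for a constant $C_1$.

For fixed $K$, at most $(2m^D)^K$ of these sets have exactly $K$ members. By (5) with $\delta=1/2$, eventually each of them satisfies $\sum_{u\in U}G(I(u))\le7\log n$.

A $K$-wide subtree $T$ has $K$ leaves with counts at least $n^{2/3}/m^D\ge\sqrt n$. Apply Lemma 1(a) to these leaves, and the first bound to the remaining ones. This gives

$$R(T)\le(C_1+7-K\kappa/2)\log n+O(1).$$

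Since $C_1$ does not depend on $K$, Lemma 3(b) applies for large $K$.

*Overfitting.* Suppose that $m^{D(n)}/\log n$ is unbounded. Put

$$t_k=\lceil k\,m^{2Q_k+4}\log n_k\rceil,$$

and choose $n_k$ so that (7) holds and $m^{D(n_k)}\ge kt_k$. Define

$$X_i=\begin{cases}1&\text{if }X_{i-1}=0\text{ and }i\text{ lies in no burst},\\ \xi_i&\text{otherwise}.\end{cases}$$

This determines the source, because $\xi_i=1$ forces $X_i=1$. After a $1$, the next symbol is uniform given the entire past. After a $0$, another $0$ has probability less than $1/m$, because a time lies in no burst with probability at least $2/3$. Hence $s=1$ is a context with uniform $p$.

Write $Q=Q_k$, and let $w=1\,0^{Q+1}$. If $i\in I(w)$, then the $Q$ times $i-Q-1,\dots,i-2$ all lie in bursts. The union of the bursts of levels below $k$ has period $Q$ and density at most $1/3$, so it cannot cover all these times. On $\Omega_k$, therefore, every time in $I(w)$ lies in the single burst of level $k$, or at most $Q+1$ steps after it.

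Condition on phases in $\Omega_k$. Let $J$ be that burst without its first $\lceil\log^2t_k\rceil$ times, and put $t=|J|\sim t_k$. Apply Lemma 4 to the sequence $\xi$ on $J$. Here $\mu=tm^{-Q-2}\ge\sqrt t$ for large $k$, and

$$\frac{\mu}{|w|\log n_k}\to\infty.\tag{8}$$

The resulting strings $u\in U$ satisfy $m^{|u|}\le t/c$. For large $k$ their lengths are thus at most $\min(D(n_k),\log^2t_k)$. Since $X=\xi$ throughout the burst, the sets $J(u)$ and their symbols are the same for $X$ as for $\xi$.

The set $I(w)$ has only $O(\log^2t)$ times outside $J$. By (1), adding one time to a set of size $N$ lowers $R$ by at most $\log(1+N/(m\alpha))$. Hence, with probability tending to one,

$$R(U)\ge c\mu-O(\log^3t)\ge c\mu/2.$$

The claim now follows from (6) and (8). □

In particular, the KT estimator with $r=1$ can fail at depth $\lfloor2\log_m\log n\rfloor$, which is well inside the range $o(\log n)$. This answers the second question of Csiszár and Talata. We next ask how strong the frequency restriction has to be.

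**Theorem 2** *(a) If $r\ge D^{(1+\epsilon)/\kappa}$ for some $\epsilon>0$ and all large $n$, the estimator is consistent for every stationary ergodic source.*

*(b) There is $a_0=a_0(m,\alpha)>0$ with the following property. If $r\le D^{a_0}$ and $D\ge(\log n)^\epsilon$ for some $\epsilon>0$ and all large $n$, the estimator overfits along a subsequence for some stationary ergodic source.*

**Proof 6** (a) Fix a context $s$. Each sequence $(d_1,\dots,d_\ell)\in\{1,\dots,D\}^\ell$ defines $\ell$ disjoint selections by a scan of $I(s)$ in increasing order. At time $i$, proceed as follows.

- If $W_i$ begins with a string that has already been opened, assign $i$ to the first such string.
- Otherwise, if $j<\ell$ strings have been opened, open the prefix of $W_i$ of length $d_{j+1}$ and assign $i$ to it.

Every subtree with $\ell$ leaves is reproduced in this way: list the lengths of its leaves in order of first occurrence.

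Apply (5) with $|\mathcal F|=D^\ell$ for every $\ell\le n$, where $\delta\le1/2$ satisfies $(1+\epsilon)(1-\delta)>1$. The total failure probability is at most $2n^{-2}$. By Lemma 1(a), eventually every subtree satisfies

$$R(T)\le6\log n+\sum_{u\in T}\Big(\frac{\log D+2\log\log(N(u)+3)}{1-\delta}-\kappa\log N(u)+C\Big).$$

We have $\log D\le\kappa\log N(u)/(1+\epsilon)$ and $N(u)\ge r\to\infty$. Hence, for some $c_1>0$, eventually

$$R(T)\le6\log n-c_1\sum_{u\in T}\log N(u).$$

A product of integers that are at least $2$ is at least their sum. A $K$-wide subtree therefore has $\sum_u\log N(u)\ge\frac23K\log n$, and Lemma 3(b) applies for large $K$.

(b) Put

$$b=\lceil2\kappa'\rceil+2,\qquad\zeta=\min\Big\{\frac1{5(m+1)},\frac1{2(b+1)\kappa'}\Big\},\qquad a_0=\frac\zeta{5b}.$$

At level $k$, write $n=n_k$ and $D=D(n_k)$, and set

$$t_k=\lceil\sqrt n\rceil,\qquad L=\lfloor D^{1/(4b)}\rfloor,\qquad\nu=\lceil L^\zeta\rceil,\qquad h=\lceil2\log_2\log n\rceil.$$

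We take $n_k$ large enough, given the earlier levels, for (7) and all the inequalities below. In particular, $\nu\ge r$.

*The source.* A burst is *active* if it meets no burst of a higher level. Active bursts are disjoint. They are filled from the left with records, and all unused times carry $0$. A *record* of level $k$ has an identifier $y\in\{00,01\}^h$ and a number $d\ge1$. It consists of the string

$$110\;0^k1\;y\;0^d1\;0,$$

written most recent symbol first, followed in time by one *label* $X_i=\xi_i$.

The past begins with $110$ exactly at label times. Each record will be chosen using only the phases and earlier labels, so $110$ is sufficient, with uniform $p$. The string $111$ is always followed by $0$. Hence $s=110$ is a context.

A *trial* $(y,d)$ writes $\nu$ records with these values. It *succeeds* if the set $E$ of its label times has $G(E)\ge\frac12\log L$.

For each identifier in turn, the burst runs $b$ stages of trials, using numbers $d$ with $b$ digits in base $L$. In stage $j$, the first $j-1$ digits have been fixed and the last $b-j$ digits are zero. The $j$th digit runs through $L-1,L-2,\dots,1$. The stage ends, and that digit is fixed, at the first success or else at the last trial.

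A record has length at most $k+2h+L^b+7\le D$. There are at most $2^hbL\nu$ records, with total length at most $n^{5/12+o(1)}$. They therefore fit in the burst.

*Every stage succeeds.* Move from a most balanced count vector of size $\nu$ to a constant one, changing one symbol at a time. Then $G$ goes from $O(1)$ to $\nu\log m$ in steps of size at most $1+\log\nu$. Thus some count vector satisfies

$$\tfrac12\log L\le G\le\tfrac12\log L+1+\log\nu.$$

By the standard bound for type classes, its probability is at least $(\nu+1)^{-m}e^{-G}\ge L^{-3/4}$. The probability that some stage of the burst has no success is therefore at most $b2^h\exp(-(L-1)L^{-3/4})$. This tends to zero, since $L$ is at least a fixed power of $\log n$.

*A better tree.* Suppose that $\Omega_k$ holds and that every stage of its burst succeeds. For an identifier $y$, put $z=110\,0^k1\,y$, and let $d_1<\dots<d_b$ be the successful numbers. Every failed trial has a number greater than $d_b$. Thus $I(z)$ is partitioned by the strings

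$$z\,0^{d_1}1,\quad\dots,\quad z\,0^{d_b}1,\quad z\,0^{d_b+1},$$

where the last is omitted if it does not occur. All their counts are at least $\nu$. By Lemma 1(a), their values of $R$ sum to at least

$$\frac b2\log L-b\kappa'\log(1+\nu)-\kappa'\log(1+bL\nu)-C\ge\frac12\log L-C'\ge1.$$

The rest of $I(s)$ is covered by the strings $110\,0^l1$ with $1\le l<k$. We check their counts. For $l<l'<k$, the bursts of level $l$ are equidistributed modulo $q_{l'}$ over a period $Q_k$. By (7), at most a fraction $4^{-l'}$ of them meet a burst of level $l'$. Each period thus contains a burst of level $l$ that avoids levels $l+1,\dots,k-1$. Consequently, $N(110\,0^l1)\ge(n-D-t_k)/Q_k-4\ge r$.

We have obtained an admissible subtree with

$$R(T)\ge\log^2n-k(\kappa'+1)\log n>0.$$

Since $R(s)<0$ eventually, the estimator overfits along $(n_k)$. □

We now return to $r=1$. For a stationary ergodic Markov chain of finite order, let

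$$\gamma=\limsup_{k\to\infty}\frac1k\max\Big\{\log\frac1{P(w)}:|w|=k,\ P(w)>0\Big\}<\infty.$$

This is the rate at which the probability of the rarest possible string decays.

**Theorem 3** *Let $r=1$ and $a>0$.*

*(a) For a stationary ergodic Markov chain of finite order, the estimator is consistent if $a\gamma<1$ and $D\le a\log n$ for all large $n$.*

*(b) Consider a first-order chain, possibly i.i.d., with transition probabilities at least $\rho$. Suppose that one row $p$ of its transition matrix satisfies $m\max_xp_x\le1+c$, with $c$ as in Lemma 4. If $a\gamma>1$, the estimator overfits along every subsequence on which $D\ge a\log n$.*

**Proof 7** (a) There is $\epsilon\in(0,1)$ such that, for large $n$, every string $w$ of length $D$ with $P(w)>0$ has $P(w)\ge n^{-1+3\epsilon}$.

Regard the blocks of positive probability whose length is the order of the chain as its states. By irreducibility, any state is reached from any other within $C$ steps with probability at least some $c_2>0$. Starting from the oldest state in $w$, the chain produces the rest of $w$ with probability at least $P(w)$. Thus, given the past, each block of $D+C+1$ times in $(D,n]$ meets $I(w)$ with probability at least $c_2P(w)$.

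It follows that $N(w)$ dominates a binomial variable with mean at least $n^{2\epsilon}$. There are only $m^D=n^{O(1)}$ strings. By Chernoff's bound and the Borel–Cantelli lemma, eventually every string of positive probability and length at most $D$ has count at least $n^\epsilon$. The admissible trees are then the same as for $r=\lceil n^\epsilon\rceil$, and Theorem 2(a) applies.

(b) Let $x$ be the symbol whose row is $p$. Either $x$ or the empty string is a context. The ratio $P(vv')/(P(v)P(v'))$ is bounded away from zero and infinity. By Fekete's lemma, the upper limit defining $\gamma$ is therefore a limit. It is positive, since no transition probability exceeds $1-\rho$.

Fix a small $\epsilon>0$, and put $t=n-D$. For large $n$, some string $v$ of length $\lceil(1+\epsilon)\gamma^{-1}\log n\rceil$ has $P(v)\le1/n$. Let $w$ be the longest prefix of $xv$ with $\mu=tP(w)\ge t^\epsilon$. Then $w$ is nonempty, $|w|\le|v|$, and $\mu\le t^\epsilon/\rho^2$.

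Apply Lemma 4 with $J=(D,n]$. Its strings satisfy $c\le\mu(1-\rho^2)^{|u|-|w|}$, so

$$|u|\le|w|+\rho^{-2}\log(\mu/c)\le\Big(\frac{1+\epsilon}\gamma+\frac\epsilon{\rho^2}\Big)\log n+O(1).$$

For small enough $\epsilon$, this is eventually at most $D$ along the subsequence. With probability tending to one, $R(U)\ge ct^\epsilon$, whereas $|w|\log n=O(\log^2n)$. Apply (6). □

**Corollary 1** *With $r=1$, the estimator is consistent for all stationary ergodic Markov chains of finite order if and only if $D(n)=o(\log n)$.*

**Proof 8** Sufficiency follows from Theorem 3(a). For necessity, suppose that $D\ge a\log n$ infinitely often. Take a first-order chain with positive transition probabilities, in which $1$ is followed by a uniform symbol and $0$ is followed by $0$ with probability less than $e^{-1/a}$. The strings $0^k$ show that $a\gamma>1$, so Theorem 3(b) applies. □

For KT, the sufficiency in Corollary 1 is due to Csiszár and Talata (2006). The example of Csiszár and Shields (2000) rules out only large multiples of $\log n$, and uses a source exactly equal to the prior mean. Corollary 1 rules out every multiple, and the failure in Theorem 3 survives small changes to the source.

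## 5 EXAMPLES

We specialize the results to the binary KT score, for which $\kappa=\kappa'=1/2$. A single observation has marginal likelihood $1/2$, an equal pair has $3/8$, and an unequal pair has $1/8$. Any pair has $1/4$ after it is split. Keeping the equal pairs and splitting the others thus gains a factor $3/2$ per equal pair over the likelihood of a fair coin.

**Biased coin.** Suppose that the rarer side has probability $\pi$, sufficiently close to $1/2$. Then $\gamma=\log(1/\pi)$, and the critical depth is $\log n/\log(1/\pi)$. Below it by any fixed factor, the estimator eventually returns the one-leaf tree. Above it by any fixed factor, it returns a larger tree with probability tending to one.

**Two-state chain.** Let $1$ be followed by a fair bit, and let $0$ be followed by $0$ with probability $2^{-10}$. The true tree has two leaves, and the critical depth is only $(\log_2n)/10$.

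**Unknown ergodic source.** With $r=1$, depth $\log_2\log n+O(1)$ is the largest that is safe for every source. At depth $\lfloor\log n\rfloor$, a minimum leaf count of $(\log n)^{2+\epsilon}$ is safe, but no constant is. With $r=n^\theta$, every depth bound up to $n^{\theta/2-\epsilon}$ is safe.

## 6 CONCLUSIONS

We determined the depth bounds under which maximizing the Dirichlet marginal likelihood learns a context tree consistently. The exact range is $o(\log n)$ for Markov chains and $\log_m\log n+O(1)$ for stationary ergodic sources. A frequency restriction is therefore necessary at the usual depths, and with it the depth can grow polynomially in $n$. This answers both questions of Csiszár and Talata about the KT estimator.

Two finer points are not settled here. The exponents in the two parts of Theorem 2 do not match. In addition, for an individual chain with no row close to uniform, Theorem 3 gives only a sufficient depth bound.
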